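# Identifying Graphs via Bags of Edge-Level Ego-Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-level sub-graph GNNs describe an edge by the intersection of the ego-networks of its endpoints. We show that these intersections alone determine a random graph. For $Cn^{-1/3}\le p\le 1/2$, with high probability no other $n$-node graph has the same multi-set of unlabelled depth-1 intersections as $G(n,p)$, although the multi-set does not record which edges share a node. For $p\le n^{-1/8}$ the multi-set also corrects errors. A constant fraction of every intersection may be altered, and the edit distance to any other graph is at most a constant times the weight of the intersections that cannot be matched. It follows that running an MP-GNN inside each intersection and summing the outputs identifies the graph. The order $n^{-1/3}$ is optimal for error-tolerant identification, and even noiseless identification fails at $p=n^{-\alpha}$ for $161/465<\alpha<1$.

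## 1 Introduction

Sub-graph GNNs cut a graph into small pieces, encode each piece, and pool the results (Zhang & Li, 2021; Bevilacqua et al., 2022). The pieces are usually ego-networks of nodes. With ELENE, Alvarez-Gonzalez, Kaltenbrunner & Gómez (2024) proposed smaller pieces, indexed by edges: the intersections of the ego-networks of adjacent nodes. They showed that these separate some Strongly Regular Graphs that the 3-WL test cannot.

Such examples show that the intersections hold information that other models miss. They do not say how much information is lost by keeping only the intersections. The loss could be severe, because pooling over edges discards the nodes.

We prove that for random graphs above density $Cn^{-1/3}$ nothing is lost. Call the multi-set of intersections the *edge bag*.

- **Identification.** The edge bag determines $G(n,p)$ among all $n$-node graphs for $Cn^{-1/3}\le p\le1/2$ (Corollary 1).
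- **Error correction.** For $Cn^{-1/3}\le p\le n^{-1/8}$, graph edit distance is bounded linearly by the discrepancy between bags, even when a constant fraction of every piece may be changed for free (Theorem 1).
- **Learning.** In the same range, it suffices to encode each piece with a message passing GNN (MP-GNN), with no communication between pieces (Theorem 2).
- **Limits.** Error correction fails for $n^{-2/5}\log n\le p\le n^{-1/3}$ (Theorem 3). Noiseless identification fails at $p=n^{-\alpha}$ for $161/465<\alpha<1$ (Theorem 4).

As an example, take $p=Cn^{-1/3}$. The bag holds $\Theta(n^{5/3})$ anonymous graphs, each with $\Theta(n^{1/3})$ nodes and constant average degree. The pieces of two adjacent edges typically overlap in a bounded number of nodes and in no edge, so they cannot be glued by recognizing overlaps. Nevertheless, only one graph can be assembled from them.

We define the bag in §3 and the associated model in §4. Earlier work is discussed in §5. The theorems are proved in §6, and §7 lists what remains open.

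## 2 Notation and Definitions

Graphs are simple. Both $G$ and $H$ have node set $V=[n]$, where $G\sim G(n,p)$ and $H$ is arbitrary. A *pair* is a set of two nodes. For a pair $e$, let $S_e$ be the set of common neighbors of its nodes in $G$. The *link* of $e$ is $L_G(e)=G[S_e]$, and $L_H(e)$ is defined likewise in $H$. We write $N(x)$ for the neighborhood of $x$ in $G$, and $\mathrm{adj}(X,Y)$ for the number of $(x,y)\in X\times Y$ that are adjacent in $G$. Put

$$d=np,\qquad t=np^2,\qquad \lambda=np^3,\qquad M=\tfrac12n^2p,\qquad q=\tfrac12\lambda t=Mp^4,\qquad \ell=\log n.$$

So $G$ has about $M$ edges, and a link has about $t$ nodes, $q$ edges and average degree $\lambda$.

The *edit distance* $\mathrm{ed}(F,F')$ is the least number of edge insertions and deletions that make $F$ and $F'$ isomorphic, after padding with isolated nodes. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$.

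## 3 Defining the Edge Bag

### 3.1 Constructing the Bag

The depth-1 ego-networks of adjacent nodes $u,v$ intersect in the link of $uv$ together with $u$ and $v$, which are joined to everything else in the intersection. The intersection and the link therefore carry the same information. The *edge bag* is the multi-set of isomorphism types

$$\mathcal B(G)=\{\!\{\,L_G(e): e\in E(G)\,\}\!\}.$$

It *identifies* $G$ if $\mathcal B(H)=\mathcal B(G)$ implies $H\cong G$ for every $n$-node graph $H$. The depth-1 ELENE encoding of an edge is equivalent to the degree sequence of its link.

### 3.2 Illustrating the Bag

Every edge of the $4\times4$ Rook graph has a single edge as its link, while every edge of the Shrikhande graph has two isolated nodes. The bag thus separates these graphs. Identification is a much stronger demand, and it fails in the worst case. For instance, the line graphs of all triangle-free 4-regular graphs of a given order have the same bag.

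### 3.3 Comparing Two Bags

We compare links on their natural scale, and give each link a weight:

$$\delta(L,L')=\frac{\big||V(L)|-|V(L')|\big|}{t}+\frac{\mathrm{ed}(L,L')}{q},\qquad \mathrm{wt}(L)=1+\frac{|V(L)|}{t}+\frac{|E(L)|}{q}.$$

A *$\theta$-matching* is a partial matching between $E(G)$ and $E(H)$ in which matched edges have links at distance $\delta\le\theta$. The *defect* $D_\theta(G,H)$ is the minimum, over $\theta$-matchings, of the total weight of the links of the unmatched edges of both graphs. A typical link has weight close to 3.

## 4 Learning with the Edge Bag

An *edge-bag GNN* applies one MP-GNN $\Phi$, with a graph-level readout, to each link separately. Its output is

$$\sum_{e\in E(G)}\Phi\big(L_G(e)\big).$$

No messages pass between links. At $p=Cn^{-1/3}$, each call to $\Phi$ processes $O(n^{1/3})$ edges, whereas the ego-network of a node has $\Theta(n)$.

For each $n$, one can choose $\Phi$ so that the sum determines the multi-set of 1-WL equivalence classes of the links (Xu et al., 2019; Morris et al., 2019). We call such a model *injective*. It does not see the whole bag, because 1-WL need not identify a sparse link. The error tolerance in Theorem 1 absorbs this loss.

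## 5 Related Work

**— Expressivity.** Intersections of adjacent neighborhoods are also used by Wijesinghe & Wang (2022). Message passing on the whole graph identifies almost all graphs (Babai, Erdős & Selkow, 1980), but it relies on the incidences that the bag omits. Chuang & Jegelka (2022) bound changes in GNN outputs by a transport distance between multi-sets of local structures. We bound the edit distance of the graphs themselves by a distance of this kind.

**— Shotgun assembly.** Mossel & Ross (2019) asked when a graph is determined by the ego-networks of its *nodes*. For $G(n,p)$ at depth 1, Gaudio & Mossel (2022) proved this for $n^{-1/3+\varepsilon}\le p\le n^{-\varepsilon}$, and Huang & Tikhomirov (2021) reached $p=n^{-1/2}\log^{O(1)}n$. Johnston et al. (2022) and Chen (2026) treat larger depths.

The node-level bag determines the edge bag, so these results start from more information than ours. In particular, Gaudio and Mossel use links as fingerprints of edges, but they receive the links already grouped by node. Recovering that grouping is our entire problem. Their method, moved from edges to triangles, handles dense graphs (Appendix A). It cannot reach $p\ll n^{-2/7}$, where most triangles have edgeless common neighborhoods. We know of no earlier identification theorem for the edge bag.

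**— Proof techniques.** Three ideas come from Huang & Tikhomirov (2021):

- comparing the number of local isomorphisms with the probability of the constraints they impose;
- showing that different local maps mostly agree on a pair of nodes;
- first finding an approximate isomorphism and then improving it.

Counting disjoint tuples, as in Lemma 3, goes back to Erdős & Tetali (1990) and Rödl & Ruciński (1995). Theorem 4 is a counting argument of the kind used for node-level bags by Gaudio & Mossel (2022). Color refinement on sparse random graphs was analyzed by Anastos, Kwan & Moore (2024) and Verbitsky & Zhukovskii (2025). We need a coarser statement with exponentially small failure probability, which is proved in Appendix B.

## 6 Expressive Power

In §6.1–§6.3 we assume $\lambda\ge1$ and $p\le n^{-1/8}$ unless stated otherwise. In particular, $t\ge n^{1/3}$.

### 6.1 Properties of the Random Graph

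**Lemma 1.** *For every $\varepsilon\in(0,1/2)$ there is $\lambda_0$ such that, if $\lambda\ge\lambda_0$, the following hold w.h.p.*

- **(T1)** *All degrees are $(1\pm\varepsilon)d$. Any two nodes have $(1\pm\varepsilon)t$ common neighbors, and any three have at most $t/\ell^9$.*
- **(T2)** *For all $X,Y\subseteq V$, we have $\big|\mathrm{adj}(X,Y)-p|X||Y|\big|\le\varepsilon p|X||Y|+\varepsilon t(|X|+|Y|)$.*
- **(T3)** *For every pair $e$, the link $L_G(e)$ has $(1\pm\varepsilon)q$ edges, and all $X,Y\subseteq S_e$ satisfy $\mathrm{adj}(X,Y)\le p|X||Y|+\varepsilon\lambda(|X|+|Y|)$.*
- **(T4)** *Let $\Pi\subseteq V\times V$ with $|\Pi|\le t/\varepsilon$. Let $\psi$ be an injection from a subset of $E(G)$ into $E(G)$ that sends each $xy$ to an edge $x'y'$ with $(x,x'),(y,y')\in\Pi$. Then $x'=x$ and $y'=y$ for all but $\varepsilon q$ of these edges.*

*Proof.* (T1) and the edge count in (T3) follow from Chernoff bounds. For fixed $X,Y$, (T2) fails with probability $\exp(-\Omega_\varepsilon(t(|X|+|Y|)))$, which allows a union bound.

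For the rest of (T3), condition on $S_e$, which has at most $2t$ nodes, and put $s=|X|+|Y|$. The variable $\mathrm{adj}(X,Y)$ is a sum of independent terms in $[0,2]$ with mean at most $\lambda s^2/(4t)$. Bennett's inequality bounds the failure probability by

$$(1+4\varepsilon t/s)^{-\varepsilon\lambda s/4}\le(1+4t/s)^{-\varepsilon^2\lambda s/4}.$$

There are at most $(1+4t/s)^{3s}$ choices of $(X,Y)$, and $(1+4t/s)^s\ge4t$. For large $\lambda_0$, the total is $o(n^{-2})$ for each $e$.

In (T4), at most $|\Pi|\le\varepsilon q/2$ edges have $(x',y')=(y,x)$. Suppose more than $\varepsilon q/2$ edges have $\psi(f)\ne f$. The sets $\{f,\psi(f)\}$ form paths and cycles, so $r=\lceil\varepsilon q/6\rceil$ of them are disjoint. A fixed $\Pi$ offers at most $|\Pi|^2$ candidate sets, each present with probability $p^2$. The probability that $r$ disjoint ones are present is at most $(3|\Pi|^2p^2/r)^r\le n^{-r/9}$. There are at most $n^{3t/\varepsilon}$ sets $\Pi$, and $r\ge\varepsilon\lambda t/12$, so a union bound applies. ∎

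The next lemma says that a structure with a short description cannot predict many different edges of $G$.

A *labelled graph* is a graph $\Gamma$ on $V$ together with a partial injection $\varphi_v$ from the $\Gamma$-neighbors of each node $v$ into $V$. A *corner* $(v,wz)$ is a triangle $vwz$ of $\Gamma$, marked at $v$, for which $\varphi_v(w)$ and $\varphi_v(z)$ are defined. Its *value* is the pair $\{\varphi_v(w),\varphi_v(z)\}$. The *multiplicity* of a value is the number of corners that have it. A corner is determined by its value and its marked node.

**Lemma 2.** *W.h.p., for every labelled graph with $s$ edges and $T$ corners and every $h>0$, at most $100hs+\sqrt p\,T$ corners have a value that lies in $E(G)$ and has multiplicity at most $h$.*

*Proof.* We may take $s\ge1$ and $h\in[n]$. For a fixed labelled graph, the count is a sum of independent terms in $[0,h]$ with mean at most $pT$. By Chernoff's bound, it exceeds $a=100hs+\sqrt pT$ with probability at most

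$$(3pT/a)^{a/h}\le(3\sqrt p)^{100s}\le n^{-6s}.$$

There are at most $n^{4s}$ labelled graphs with $s$ edges. Sum over $s$ and $h$. ∎

A *gadget* consists of two distinct pairs, its *terminals*, and a nonempty set of pairs, its *body*. We use two systems of gadgets.

- **Fans.** For distinct pairs $e_1,e_2$ and a pair $f$ disjoint from both, the terminals are $e_1,e_2$. The body consists of $f$ and all pairs joining $f$ to $e_1\cup e_2$.
- **Squares.** For disjoint terminals $e_1,e_2$, the body consists of the four pairs joining them.

Two gadgets *clash* if their bodies intersect, so every gadget clashes with itself. For a set $P$ of pairs, let $\mu(P)$ be the sum of $p^{|\text{body}|}$ over the gadgets of the system with both terminals in $P$.

**Lemma 3.** *W.h.p. the following holds in both systems. Take any $P$ and any family of $K\ge1$ gadgets with terminals in $P$ and bodies in $E(G)$. Suppose each member clashes with at most $\ell K/|P|$ members, of which at most $\ell^{-7}K/|P|$ share a terminal with it. Then $K\le100\mu(P)$.*

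*Proof.* For a nonempty set $P'$ of pairs, put $r=|P'|\lceil2\ell\rceil$. Count the ordered $r$-tuples of pairwise non-clashing gadgets with terminals in $P'$ and bodies in $E(G)$. The expectation is at most $\mu(P')^r$, and $6^{-r}\le n^{-3|P'|}$. By Markov's inequality, w.h.p. the count is at most $(6\mu(P'))^r$ for every $P'$. Fix such a $G$.

Suppose $K>100\mu(P)$. Form $P'$ by keeping each element of $P$ independently with probability $\rho=\ell^{-4}$. Let $K'$ members keep both terminals, and let $Z$ count the ordered clashing pairs among them. Then $\mathbb EK'=\rho^2K$ and

$$\mathbb EZ\le(\rho^4\ell+\rho^2\ell^{-7})K^2/|P|=2\rho^4\ell K^2/|P|.$$

Comparing expectations, some outcome satisfies

$$\frac{4K'}{\rho^2K}\ \ge\ 1+\frac{100\mu(P')}{\rho^2K}+\frac{|P'|}{\rho|P|}+\frac{Z|P|}{2\rho^4\ell K^2}.$$

For this outcome, $K'>25\mu(P')$ and $Z|P'|\le32K'^2/\ell^3$. At least $K'/2$ surviving members clash with at most $2Z/K'\le K'/(4r)$ surviving members. Choosing greedily among them gives at least $(K'/4)^r>(6\mu(P'))^r$ tuples, a contradiction. ∎

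We call $G$ *$\varepsilon$-typical* if it satisfies (T1)–(T4) and the conclusions of Lemmas 2 and 3.

### 6.2 Expressive Power of the Edge Bag

**Theorem 1.** *There are absolute constants $C,\theta>0$ such that, if $Cn^{-1/3}\le p\le n^{-1/8}$, then w.h.p. every $n$-node graph $H$ satisfies*

$$\mathrm{ed}(G,H)\le C\cdot D_\theta(G,H).$$

*Proof.* By §6.1, it suffices to find $\varepsilon>0$ such that $\mathrm{ed}(G,H)\le D_\varepsilon(G,H)/\varepsilon$ whenever $n,\lambda\ge1/\varepsilon$ and $G$ is $\varepsilon$-typical. Suppose there is none, and take counterexamples with $\varepsilon\to0$. All asymptotics below refer to this sequence, and "almost all" means all but an $o(1)$ fraction.

Write $D=D_\varepsilon(G,H)$. Then $D=o(\mathrm{ed}(G,H))$. Since $\mathrm{ed}(G,H)\le2|E(G)|+D$, we also have $D=o(M)$.

Fix an optimal matching, viewed as an injection $\beta$ from the *matched* edges of $H$ into $E(G)$. The unmatched edges of $H$ lie in at most $Dt$ triangles and $Dq$ 4-cliques. A matched edge $e$ has a link with $(1+o(1))t$ nodes and $(1+o(1))q$ edges. It also has a partial injection

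$$\varphi_e:V(L_H(e))\to S_{\beta(e)}$$

that sends all but $\varepsilon q$ edges of $L_H(e)$ to edges of $G$. We call those edges *preserved* by $e$.

Let $u$ be a node of $H$, let $B$ be a set of matched edges at $u$, and let $\eta>0$. A node of $G$ is a *hub* of $u$ if it lies in more than $\eta d$ edges of $\beta(B)$. An edge $e\in B$ is *anchored* at $u$ if $\beta(e)$ contains a hub of $u$. The node $u$ has at most $2|B|/(\eta d)$ hubs. Once a set $B$ is chosen at every node, each node of $G$ is a hub of at most $4/\eta$ nodes.

For $A\subseteq B$, we define a labelled graph $\Gamma(u,A,B)$. Its edges are the edges $vw$ of $H$ for which $uvw$ is a triangle and $uv$ or $uw$ lies in $B$. Its labels are $\varphi_v=\varphi_{uv}$ for $uv\in A$. It has at most $2t|B|$ edges and at most $2q|B|$ corners.

The proof has three parts. Part I shows that the edges at a node of $H$ are matched into large stars of $G$. Part II builds an approximate isomorphism, and Part III shows that it could be improved.

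#### Part I: Finding stars

**Claim 1.** *Let $\eta=o(1)$. Uniformly in $u$ and $B$, there are $o(q|B|)$ choices of an unanchored $e\in B$ and a 4-clique of $H$ containing $e$ and another edge of $B$.*

Suppose there are $\gamma q|B|>0$ such choices, for a fixed $\gamma>0$. Let $A$ be the set of unanchored edges. If $e=uv$ and the opposite edge $wz$ is preserved, we get a corner $(v,wz)$ of $\Gamma(u,A,B)$ with value in $E(G)$. Apply Lemma 2 with $h=\lfloor\gamma\lambda/1000\rfloor$. It leaves at least $\gamma q|B|/2$ corners whose value lies in $E(G)$ and has multiplicity above $h$.

The corners $(v,wz)$ with such a value $f$ give distinct edges $\beta(uv)$, each forming a 4-clique of $G$ with $f$. Arrange at least half of these edges into disjoint groups of size $h$. Take the fan $(e_1,e_2,f)$ for every two edges $e_1,e_2$ in a common group. Over all $f$, this gives $K=\Omega(\lambda q|B|)$ fans with terminals in $P=\beta(A)$. Each combination of a terminal and a value occurs in fewer than $h$ of them.

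We check the hypotheses of Lemma 3. Every body edge lies in the 4-clique $e_1\cup f$ or $e_2\cup f$, and every edge of $G$ lies in at most $2q$ 4-cliques. So a fan has $O(qh)=O(\lambda q)$ clashes. If a clashing fan shares the terminal $e$, then its value is an edge of $L_G(e)$ containing one of the at most six nodes of the first fan. By (T1), there are $O(\lambda t/\ell^9)$ such clashes.

Hence $K\le100\mu(P)$. But $P$ has maximum degree at most $\eta d$, and $|P|\le n$. Two adjacent terminals contribute at most $qp^2$ to $\mu(P)$, and two disjoint terminals at most $qp^4$. Therefore

$$\mu(P)\le|A|\,q\,(\eta dp^2+np^4)=(\eta+p)\lambda q|A|=o(K).$$

This contradiction proves Claim 1.

#### Part II: An approximate isomorphism

**Claim 2.** *There is a bijection $g:V\to V$ such that $\beta(g(x)g(y))=xy$ for almost all edges $xy$ of $G$.*

In this part, $\eta=1/\ell$ and $B_u$ is the set of all matched edges at $u$. If $uv$ is anchored at $u$, choose a hub $\mathrm{anc}(u,v)$ of $u$ in $\beta(uv)$, its *anchor*.

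A *flag* is an ordered 4-clique $(u,v,w,z)$ of $H$. There are $(4+o(1))qM$ flags. In almost all of them, every edge is matched and preserves its opposite edge. By Claim 1, in almost all of them $uv$ is also anchored at $u$.

*Step 1: a typical value determines the anchor.* Let $\Gamma_u=\Gamma(u,A_u,B_u)$, where $A_u$ is now the set of *anchored* edges at $u$. If a corner $(v,wz)$ has value $f\in E(G)$, then $\beta(uv)$ is an edge of $L_G(f)$ containing $\mathrm{anc}(u,v)$.

Call $f\in E(G)$ *plain* for $u$ if $S_f$ contains exactly one hub of $u$, and this hub has degree at most $2\lambda$ in $L_G(f)$. A plain value has multiplicity at most $2\lambda$, and all its corners have the same anchor.

Over all $u$, only $o(qM)$ corners have a value in $E(G)$ that is not plain. There are two cases.

- The anchor has degree above $2\lambda$ in $L_G(f)$. If $X$ is the set of nodes of such degree, then $2\lambda|X|\le\mathrm{adj}(X,S_f)$, and (T3) gives $\mathrm{adj}(X,S_f)=o(q)$. Each choice of $f$ and $\beta(uv)$ comes from at most two corners, so the total is $o(qM)$.
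- The anchor has degree at most $2\lambda$, and $S_f$ contains a second hub. Then $f$ lies in the link of two hubs of $u$. If $u$ has $k$ hubs, there are at most $k^2\cdot2q\cdot2\lambda$ such corners. Since $k\le2|B_u|/(\eta d)\le2/(\eta p)$, this is $O(q|B_u|p/\eta^2)=o(q|B_u|)$.

*Step 2: a triangle sees few anchors.* Put $\sigma=\varepsilon^{1/4}$. An edge of $\Gamma_u$ is *tied* to a plain value $f$ if it lies in the triangles of at least $\sigma^3\lambda$ corners of value $f$. There are $O(t|B_u|/\sigma^3)$ ties. A corner with a plain value is *loose* if none of its three edges is tied to its value.

Keep each edge of $\Gamma_u$ independently with probability $\sigma$. A loose corner survives with probability $\sigma^3$. Given that it survives, the expected multiplicity of its value is at most $3\sigma^3\lambda+2\lambda\sigma^3$. The first term counts corners sharing an edge with it, and the second counts the others. So with conditional probability at least $1/2$, this multiplicity is at most $h=10\sigma^3\lambda$. Apply Lemma 2 to the sample and take expectations:

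$$\tfrac12\sigma^3\,\#\{\text{loose corners}\}\le1000\sigma^3\lambda\cdot2\sigma t|B_u|+\sqrt p\cdot2\sigma^3q|B_u|.$$

There are therefore $o(q|B_u|)$ loose corners.

A corner $(v,wz)$ with $vw$ or $vz$ tied to its value is determined by that tie and the choice of $v$. There are $O(t|B_u|/\sigma^3)=o(q|B_u|)$ of these. In every other non-loose corner with a plain value, $wz$ is tied to the value.

Let $\Omega$ consist of the triples $(u,wz,x)$ such that $wz$ is tied in $\Gamma_u$ to some $f$, and $x$ is the hub of $u$ in $S_f$. Then $|\Omega|=O(tM/\sigma^3)$, and almost all flags satisfy $(u,wz,\mathrm{anc}(u,v))\in\Omega$. By symmetry, almost all also satisfy $(v,wz,\mathrm{anc}(v,u))\in\Omega$.

*Step 3: the local maps agree with $\beta$.* At most $16n/\eta^2=o(M)$ edges have the same anchor at both ends. For any other edge anchored at both ends, the two anchors are the ends of its image under $\beta$.

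For a matched edge $wz$, put

$$\Pi=\{(\varphi_{wz}(u),x):(u,wz,x)\in\Omega\}.$$

We have $|\Pi|\le t/\varepsilon$ for all but $O(\varepsilon M/\sigma^3)=o(M)$ edges $wz$. Apply (T4) to the injection $\varphi_{wz}(uv)\mapsto\beta(uv)$, restricted to those $uv$ whose flags have all the properties above. We obtain, for almost all flags,

$$\mathrm{anc}(u,v)=\varphi_{wz}(u),\qquad\mathrm{anc}(v,u)=\varphi_{wz}(v).\tag{1}$$

*Step 4: a map on nodes.* Put $g(x,y)=u$ if $\beta(uv)=xy$, $\mathrm{anc}(u,v)=x$ and $\mathrm{anc}(v,u)=y$. For $f=\beta(wz)$, put $c(x,f)=\varphi_{wz}^{-1}(x)$. Assign the undefined values arbitrarily.

The map $(u,v,wz)\mapsto(\varphi_{wz}(u),\varphi_{wz}(v),\beta(wz))$ is injective, and $G$ has $(4+o(1))qM$ ordered 4-cliques. So (1) gives

$$g(x,y)=c(x,y'y'')\quad\text{for almost all ordered 4-cliques }(x,y,y',y'')\text{ of }G.\tag{2}$$

We use the following observation twice. Let $S$ be a set $S_e$ or $N(x)$. Suppose two functions $a,b$ on $S$ satisfy $a(y)=b(y')$ for almost all adjacent $(y,y')\in S^2$. Then $a$ is constant on almost all of $S$. Indeed, for the level sets $X_i$ of $a$ and $Y_i$ of $b$, (T3) or (T2) gives

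$$(1-o(1))p|S|^2\le\sum_i\mathrm{adj}(X_i,Y_i)\le(1+\varepsilon)p|S|\max_i|X_i|+o(p|S|^2).$$

Apply this to (2) inside $S_{xy'}$. For almost all adjacent $(x,y')$, the function $g(x,\cdot)$ takes a single value $c'(x,y')$ on almost all of $S_{xy'}$. Next apply it inside $N(x)$, to $g(x,\cdot)$ and $c'(x,\cdot)$. For almost all $x$, the function $g(x,\cdot)$ takes a single value $g(x)$ on almost all of $N(x)$. Define $g$ arbitrarily on the other nodes. Then almost all edges $xy$ are *correct*, meaning that $\beta(g(x)g(y))=xy$.

*Step 5: the map is almost injective.* Suppose there are $\gamma n$ disjoint pairs $x,x^*$ with $g(x)=g(x^*)$, for a fixed $\gamma>0$. By (T1), there are $(1+o(1))\gamma ndt$ paths $x,y,y',x^*$ in $G$, and $o(Mt)$ of them have an incorrect first or last edge.

Let $I_y$ be the set of nodes joined to $y$ by an incorrect edge. By (T2), the number of paths with an incorrect middle edge is at most

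$$\sum_y\mathrm{adj}\big(\{x^*:x\in N(y)\},I_y\big)\le\sum_y(4t|I_y|+4\varepsilon td)=o(Mt).$$

So $g$ sends $\Omega(Mt)$ paths with correct edges to triangles of $H$. It also sends $(1-o(1))Mt/3$ triangles with correct edges to triangles of $H$. All these images are distinct, because $\beta$ recovers their edge sets. But $H$ has at most $(1+o(1))Mt/3$ triangles, a contradiction.

Hence $g$ is injective outside $o(n)$ nodes. Changing it on those nodes proves Claim 2.

#### Part III: Removing the remaining errors

Call a matched edge $e$ of $H$ *fixed* if $\beta(e)=e$, and *moved* otherwise. Rename the nodes of $H$ so that the number of fixed edges is maximal. Let $J$ be the set of moved edges, and $I$ the set of edges of $G$ that are not fixed.

Claim 2 gives $|J|=o(M)$. Also $\mathrm{ed}(G,H)\le2|J|+D$. Therefore $J\ne\emptyset$, $D=o(|J|)$ and $|I|\le2|J|$. We will find a renaming with more fixed edges.

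Redefine hubs and anchoring, with $B_u$ the set of *moved* edges at $u$ and

$$\eta=(\varepsilon+p+|J|/M)^{1/5}=o(1).$$

There are at most $4|J|/(\eta d)$ combinations of a node and one of its hubs. Let $Z$ be the set of nodes lying in more than $\eta^2d$ edges of $I$. It contains every hub, and $|Z|\le4|J|/(\eta^2d)$. By (T2), it spans $o(|J|)$ edges of $G$.

Call a moved edge $uv$ *exceptional* if $\beta(uv)\subseteq Z$, if $u$ and $v$ share a hub, or if one of them is a hub of the other. The last two conditions apply to $O(|J|/(\eta^2d))$ edges, so there are $o(|J|)$ exceptional edges. Any other moved edge is anchored at no more than one end.

*Step 1: the shape of the 4-cliques.* Consider the 4-cliques of $H$ that contain a moved edge. Discard those that contain

- an unmatched or exceptional edge;
- a moved edge that does not preserve its opposite edge; or
- two moved edges meeting at a node where one of them is not anchored.

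Using Claim 1 for the last item, we have discarded $o(q|J|)$ cliques. In each remaining clique, no moved edge meets other moved edges at both of its ends. The moved edges therefore form a star or two disjoint edges.

A clique whose moved edges are two disjoint edges gives a square with terminals in $J$, and its body consists of fixed edges. Each fixed edge lies in at most $2q$ 4-cliques of $H$, so each of these squares has at most $8q$ clashes. If two clashing squares share a terminal $e$, their other terminals are intersecting edges preserved by $e$. By (T1), each square has $O(t/\ell^9)$ such clashes.

If there were $\Omega(q|J|)$ of these squares, Lemma 3 would bound their number by $100|J|^2p^4=100q|J|^2/M=o(q|J|)$. So there are $o(q|J|)$ of them, and we discard their cliques too.

*Step 2: every star has three edges.* In the remaining cliques, the edge opposite a moved edge $e$ is fixed, so it belongs to $G$. Apply (T4) with $\Pi=\{(w,\varphi_e(w))\}$ and $\psi=\varphi_e$. After discarding $o(q)$ cliques for each $e$, the map $\varphi_e$ fixes both ends of the opposite edge. That edge then lies in $L_G(\beta(e))$.

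If an end $v$ of $e$ is not in $\beta(e)$, then $|S_{\beta(e)}\cap N(v)|\le t/\ell^9$. By (T3), only $o(q)$ edges of $L_G(\beta(e))$ meet this set. Discard the corresponding cliques.

Now, in a remaining clique, any end of a moved edge $e$ that has a fixed edge to the opposite edge lies in $\beta(e)$. If the star had one or two edges, this would apply to both ends of $e$, giving $\beta(e)=e$. So the star has three edges. Let $u$ be its center and $v$ a leaf. Then $v\in\beta(uv)$. Since $uv$ is anchored at $u$ and is not exceptional,

$$\beta(uv)=xv,\qquad x\ne u\text{ is a hub of }u,\qquad v\notin Z.\tag{3}$$

We say that a moved edge satisfying (3) has *type* $(u,x)$ and *leaf* $v$. Both are determined by the edge and its image.

*Step 3: typical moved edges.* Let $F_u$ be the set of nodes joined to $u$ by a fixed edge. We show that almost all moved edges $uv$ have a type $(u,x)$ and satisfy:

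- **(a)** $v$ has $(1-o(1))t$ neighbors $w$ in $G$ such that $w\in N(x)$ and $uw$ has a type $(u,\cdot)$;
- **(b)** $v$ has $o(t)$ neighbors in $G$ that belong to $F_u$.

Almost all moved edges lie in $(1-o(1))q$ remaining cliques. For such an edge $uv$ of type $(u,x)$, all those cliques have center $u$. Their opposite edges are $(1-o(1))q$ edges of $L_G(x v)$, which by (T3) cover $(1-o(1))t$ nodes. This proves (a).

These nodes account for all but $o(t)$ nodes of $L_H(uv)$. So there are only $o(t)$ nodes $w\in F_u$ with $vw$ fixed.

It remains to count the $w\in F_u$ with $vw\in I$. Let $U_v$ be the set of nodes $u$ for which $uv$ has leaf $v$, and let $I_v$ be the set of $I$-neighbors of $v$. Leaves lie outside $Z$, so they have $|I_v|\le\eta^2d$. By (T2), the total count over all edges with a type is at most

$$\sum_{v\notin Z}\mathrm{adj}(U_v,I_v)\le\sum_v\big(2\eta^2t|U_v|+\varepsilon t(|U_v|+|I_v|)\big)=o(t|J|).$$

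This proves (b).

*Step 4: a better renaming.* There are at most $4|J|/(\eta d)$ types. So some type $(u,x)$ has a set $Y$ of at least $\eta d/5$ leaves satisfying (a) and (b). Since $\varepsilon=o(\eta)$, (T2) gives, for every $X\subseteq V$,

$$\mathrm{adj}(Y,X)/|Y|=(1+o(1))\,p|X|+o(t).\tag{4}$$

We apply (4) to three sets.

1. For $X=F_u$, property (b) shows that there are $o(d)$ fixed edges at $u$.
2. Let $X$ be the neighborhood of $u$ in $H$. Each $v\in Y$ has at most $2t$ fixed edges into $X$, and at most $\eta^2d$ edges of $I$. Hence $|X|=O(\eta^2n)$, and $u$ has $O(\eta/p)$ hubs. By (T1), only $O(\eta t/p)=o(d)$ nodes of $N(x)$ are adjacent in $G$ to another hub of $u$.
3. Let $X$ be the set of $w\in N(x)$ for which $uw$ has a type $(u,\cdot)$. Property (a) gives $|X|\ge(1-o(1))d$. By the previous item, all but $o(d)$ of these edges have type $(u,x)$.

Thus $(1-o(1))d$ edges $uw$ satisfy $\beta(uw)=xw$. As $\beta$ is injective, there are only $o(d)$ fixed edges at $x$. Exchange the names $u$ and $x$ in $H$. This creates $(1-o(1))d$ fixed edges and destroys $o(d)$, contradicting maximality. ∎

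**Corollary 1.** *If $Cn^{-1/3}\le p\le1/2$, then w.h.p. the edge bag identifies $G$.*

*Proof.* Equal bags have defect zero, so Theorem 1 covers $p\le n^{-1/8}$. Appendix A covers larger $p$. ∎

**Corollary 2.** *In the range of Theorem 1, w.h.p. $G$ remains determined up to isomorphism after an adversary replaces every member of its bag by a graph within distance $\theta/2$.*

*Proof.* If $H$ also explains the altered bag, then $D_\theta(G,H)=0$ by the triangle inequality for $\delta$. ∎

### 6.3 Expressive Power of Edge-Bag GNNs

**Theorem 2.** *There is an absolute constant $C'$ such that, if $C'n^{-1/3}\le p\le n^{-1/8}$, then w.h.p. every injective edge-bag GNN distinguishes $G$ from every non-isomorphic $n$-node graph.*

*Proof.* Fix a small $\varepsilon>0$. Given $S_e$, the link of $e$ is distributed as $G(|S_e|,p)$. For large $C'$, Lemma 4 in Appendix B shows that w.h.p., in every link, 1-WL gives a unique color to all but an $\varepsilon$ fraction of the nodes. By (T3), the other nodes meet $O(\varepsilon q)$ edges.

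Let $L'$ be 1-WL equivalent to such a link $L$. The two graphs have equally many nodes and edges, and their uniquely colored nodes induce isomorphic sub-graphs. Hence $\delta(L,L')=O(\varepsilon)\le\theta$. Equal outputs on $G$ and $H$ therefore imply $D_\theta(G,H)=0$, and Theorem 1 gives $H\cong G$. ∎

### 6.4 Limits of the Edge Bag

At density $n^{-1/3}$ and below, the conclusion of Theorem 1 fails for every tolerance.

**Theorem 3.** *Fix $\theta>0$, and let $n^{-2/5}\log n\le p\le n^{-1/3}$. W.h.p. there is an $n$-node graph $H$ with $D_\theta(G,H)=0$ and $\mathrm{ed}(G,H)=(2-o(1))M$.*

*Proof.* Given $G$, choose $H$ uniformly among graphs with $|E(G)|$ edges. Then $H\sim G(n,p)$. Under a fixed node bijection, the overlap of $G$ and $H$ is hypergeometric with mean $O(pM)$. For fixed $\gamma>0$, it exceeds $\gamma M$ with probability $O(p/\gamma)^{\gamma M}=o(1/n!)$. This gives the edit distance.

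Pass to a subsequence on which $\lambda\to\lambda_*\in[0,1]$. As $q\ge\ell^5/2$, w.h.p. all links in both graphs have $(1+o(1))t$ nodes and $(1+o(1))q$ edges. Given these two numbers, a link is a uniformly random graph. The component of a random edge in it converges in law to two Poisson$(\lambda_*)$ Galton–Watson trees joined at their roots. This limit is almost surely finite.

So for each tree $T$ with an edge, the expected number of components isomorphic to $T$ is $(c_T+o(1))q$, where $\sum_Tc_T|E(T)|=1$. Moving one edge changes this number by at most 4. By Azuma's inequality, it equals $(c_T+o(1))q$ with probability $1-o(n^{-2})$.

Choose finitely many trees that carry all but $\theta/4$ of the sum. W.h.p. any two links are then within distance $\theta$, so every bijection between $E(G)$ and $E(H)$ is a $\theta$-matching. ∎

Without noise, the exact component counts carry further information, but only over a short range of densities.

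**Theorem 4.** *Let $p=n^{-\alpha}$ with $161/465<\alpha<1$ fixed. W.h.p. the edge bag does not identify $G$.*

*Proof.* Here $\lambda$ is a negative power of $n$, and $\alpha>9/26$. A fixed link has $o(1)$ cycles in expectation, and $O(t\lambda^8)=O(n^{9-26\alpha})=o(1)$ subtrees on nine nodes. So w.h.p. it is a forest whose components have at most eight nodes. Such a forest is determined by the numbers $X_T$ of copies of the trees $T$ on at most eight nodes.

Let $T$ have $j$ nodes. Two copies that share $i\ge1$ nodes share at most $i-1$ edges. Hence

$$\mathrm{Var}\,X_T=O\Big(\sum_{i=1}^jt\lambda^{2j-1-i}\Big)=O(t\lambda^{j-1})=O\big(n^{j-(3j-1)\alpha}\big).$$

The numbers of unlabelled trees on $1,\dots,8$ nodes are $\tau_j=1,1,1,2,3,6,11,23$. By Chebyshev's and Markov's inequalities, w.h.p. all but $o(M)$ links lie in a fixed family of at most $n^{h+o(1)}$ types, where

$$h=\tfrac12\sum_{j=1}^8\tau_j\max\{j-(3j-1)\alpha,\,0\}.$$

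This function of $\alpha$ is non-increasing. Near $161/465$ it equals $(326-930\alpha)/2$, which takes the value 2 there. Thus $h<2$.

A first-moment bound on larger trees shows that w.h.p. all components of all links have bounded size. The $o(M)$ remaining links therefore come from $n^{O(1)}$ types. Counting multi-sets, w.h.p. the bag lies in a fixed family of size

$$n^{(\max\{h-2+\alpha,\,0\}+o(1))M}.$$

Each bag identifies at most one isomorphism class. A class with $(1+o(1))M$ edges has probability at most $n!\,p^{(1-o(1))M}=n^{-(\alpha-o(1))M}$. Since $h<2$, the product of these two bounds tends to zero. ∎

## 7 Conclusions

Above density $Cn^{-1/3}$, the depth-1 edge-level ego-networks of a random graph determine it, although they do not record its nodes. For $p\le n^{-1/8}$ they do so under adversarial noise, and an MP-GNN extracts enough from each one. The threshold for error-tolerant identification has order exactly $n^{-1/3}$.

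We have not located the noiseless threshold exactly. Its exponent lies between $1/3$ and $161/465\approx0.3462$, and we conjecture that the second value is correct. The proof gives no efficient reconstruction algorithm. It also remains open whether the degree sequences of the links, which are all that the depth-1 ELENE edge encoding stores, suffice for identification. Theorem 4 applies to that encoding as well.

#### Broader Impact Statement

Anonymous common neighborhoods can determine a network even after noise is added. Releasing them should not be assumed to hide its structure.

## A The Edge Bag Identifies Dense Graphs

**Proposition 1.** *If $n^{-1/8}\le p\le1/2$, then w.h.p. the edge bag identifies $G$.*

*Proof.* For a triple $T$ of nodes, let $S_T$ be its common neighborhood. Given distinct triples $T,T'$, expose all pairs meeting $T\cup T'$. With probability $1-o(n^{-6})$, the set $X=S_T\setminus(S_{T'}\cup T')$ has at least $np^3/3$ nodes. Now expose all pairs except those inside $X$. A fixed bijection $S_T\to S_{T'}$ is an isomorphism with probability at most

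$$(1-p)^{\binom{|X|}2}=\exp(-\Omega(n^{9/8})).$$

So w.h.p. the graphs $G[S_T]$ are pairwise non-isomorphic. Also, w.h.p. all neighborhoods of nodes and all links of pairs are connected and contain an edge.

Let $\beta:E(H)\to E(G)$ be a bijection preserving the isomorphism types of links. Color each triangle of $G$ and $H$ by the isomorphism type of its common neighborhood. The link of an edge determines the colors of the triangles on it. Each color that occurs in $G$ occurs on exactly three edges, so the corresponding three edges of $H$ form a triangle.

Thus $\beta^{-1}$ preserves triangles, and hence 4-cliques. Within a 4-clique, the three edges at a node $x$ are the complement of a triangle, so they map to the three edges at some node of $H$. Two 4-cliques sharing a triangle through $x$ give the same node. By the connectivity above, this node $g(x)$ depends only on $x$, and $\beta^{-1}(xy)=g(x)g(y)$.

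If $g(x)=g(x^*)$ with $x\ne x^*$, a common neighbor $y$ would give $\beta^{-1}(xy)=\beta^{-1}(x^*y)$. So $g$ is injective, and it is an isomorphism. ∎

## B 1-WL Inside a Link

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there is $\kappa_0$ such that the following holds if $\kappa=sp\ge\kappa_0$ and $p\le1/2$. With probability at least $1-\exp(-s)$, the stable 1-WL coloring of $G(s,p)$ has at most $\varepsilon s$ nodes in non-singleton classes.*

*Proof.* By Chernoff's bound and a union bound over $3^s$ choices, with probability at least $1-\exp(-2s)$:

$(\ast)$ any two disjoint sets of at least $\varepsilon s/10$ nodes are joined by at least $\varepsilon^2\kappa s/200$ edges.

Suppose more than $\varepsilon s$ nodes lie in non-singleton classes. Let $m\ge2$ be a median of the class sizes of these nodes, and put $k=s/m$.

There are at most $k$ classes of size at least $m$, and they hold at least $\varepsilon s/2$ nodes. From them select $r=\lceil\varepsilon s/10\rceil$ disjoint pairs $(v_i,v_i')$ of equally colored nodes, pairing the selected nodes of each class in increasing order.

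The classes of size at most $m$ contain at least $\varepsilon s/4$ unselected nodes. Put $j=\lceil200/\varepsilon\rceil$, and merge these classes greedily into at most $k+1$ disjoint groups:

1. If $k\ge\kappa^2$, cover them by groups of at most $2m$ nodes.
2. If $8j/\varepsilon\le k<\kappa^2$, form $j$ groups, each with at least $\varepsilon s/(8j)$ unselected nodes.
3. If $k<8j/\varepsilon$, form one group from all of them.

Given $m$, there are at most $(k+2)^{2s}$ possibilities for the pairs and groups. Fix one. Expose the whole graph except the pairs joining some $v_i$ to an unselected node of a group.

In a stable coloring, $v_i$ and $v_i'$ have equally many neighbors in each group. This prescribes the number of unexposed edges from each $v_i$ to each group, and these numbers are independent binomial variables.

In case 1, $(\ast)$ forces the prescribed numbers to sum to at least $\varepsilon^2\kappa s/200$, and a prescribed number $a$ has probability at most $(2mp)^a\le k^{-a/3}$. In cases 2 and 3, each variable has mean $\Omega_\varepsilon(\kappa)$, so it takes any given value with probability at most $\kappa^{-1/3}$. In the three cases, the probability of meeting all prescriptions together with $(\ast)$ is therefore at most

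$$k^{-\varepsilon^2\kappa s/600},\qquad\kappa^{-jr/3}\le\kappa^{-6s},\qquad\kappa^{-\varepsilon s/30}.$$

For large $\kappa_0$, each bound is at most $\exp(-3s)(k+2)^{-2s}$ in its range. Summing over the possibilities and over $m\le s$ completes the proof. ∎
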